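\documentclass{article}

\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{conjecture}{Conjecture}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\T}{\mathtt{T}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On second-order optimality conditions without a rank assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much second-order information one Lagrange multiplier can carry at a degenerate local minimizer. Andreani, Mart\'{\i}nez and Schuverdt conjectured that, under the Mangasarian-Fromovitz Constraint Qualification, some multiplier makes the Hessian of the Lagrangian positive semidefinite on the critical subspace, provided that the rank $r$ of the Jacobian $J(x^*)$ of the active constraints increases by at most one nearby. Behling, Haeser, Ramos and Viana proved this when $J$ has a smooth singular value decomposition, and Mascarenhas proved it in general. We give an estimate that needs no rank assumption: for some multiplier, the least eigenvalue of the Hessian on the critical subspace is at least $-\sqrt2R\kappa$, where $R$ is the radius of the multiplier set and $\kappa$ is the rate at which the $(r+2)$-th singular value of $J(x)$ leaves zero. The conjecture is contained in the case $\kappa=0$. We find the optimal constant in every dimension, prove a sharp dimension-free estimate for each of the other eigenvalues, and weaken the constraint qualification to a local error bound. As a consequence, we obtain a sharp threshold of quadratic growth above which the weak second-order condition holds, whatever the rank.
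\end{abstract}

\noindent {\bf Keywords:}
Nonlinear optimization, Second-order optimality conditions, Singular values, Yuan's lemma, Error bounds.

\noindent {\bf AMS Classification:} 90C46, 90C30

\section{Introduction}

An algorithm for constrained optimization usually stops with one approximate solution and one approximate Lagrange multiplier. For this reason, the second-order condition used in convergence theory is the Weak Second-order Optimality Condition (WSOC). It asks for a single multiplier at which the Hessian of the Lagrangian is positive semidefinite on the kernel of the Jacobian of the active constraints. When multipliers are not unique, a local minimizer may violate WSOC \cite{ani,aru}, and much work has gone into assumptions that prevent this. In this paper we determine how large the violation can be.

We deal with the problem
\begin{equation}
\label{problem}
\begin{array}{ll}
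\mbox{minimize} & f(x),\\
\mbox{subject to} & h_i(x)=0,\quad i=1,\dots,m,\\
& g_j(x)\leq0,\quad j=1,\dots,p,
\end{array}
\end{equation}
where all functions are twice continuously differentiable on $\R^n$. Let $\Omega$ be the feasible set and let $x^*\in\Omega$. Our analysis is local, so we discard the inactive inequalities and assume that $g(x^*)=0$. We write $J(x)$ for the Jacobian matrix of $c:=(h,g)$ and put
$$r:=\rank J(x^*),\qquad S(x^*):=\Ker J(x^*),\qquad s:=\dim S(x^*).$$
The Mangasarian-Fromovitz Constraint Qualification (MFCQ) holds at $x^*$ when the gradients $\nabla h_i(x^*)$ are linearly independent and some vector $d$ orthogonal to them satisfies $\nabla g_j(x^*)^\T d<0$ for all $j$. Our starting point is the following statement, proposed in \cite{ams} and now a theorem.

\begin{conjecture}
If a local minimizer $x^*$ of \eqref{problem} satisfies MFCQ and $\rank J(x)\leq r+1$ for all $x$ near $x^*$, then WSOC holds at $x^*$.
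\end{conjecture}

Behling, Haeser, Ramos and Viana \cite[Theorem 3.2]{bhrv} proved it when $J(x)$ has a differentiable singular value decomposition, and Haeser \cite{haeser} proved it for a class of quadratically constrained problems. The full Conjecture was settled by Mascarenhas \cite{masc}. Recently, Andreani, Haeser, da Rosa and Silveira \cite[Theorem 3.7]{ahrs} replaced MFCQ by a weaker constraint qualification. All these results keep the bound on the rank. They give no information once the $(r+2)$-th singular value of $J(x)$ is non-zero arbitrarily near $x^*$, however small it is.

We replace the bound on the rank by a measurement. Let $\sigma_1\geq\sigma_2\geq\cdots$ denote the singular values of a matrix, continued by zeros. For $s\geq1$, define
\begin{equation}
\label{kappa}
\kappa_j:=\max_{d\in S(x^*),\ \|d\|=1}\ \lim_{t\downarrow0}\frac{\sigma_{r+j}(J(x^*+td))}{t},\qquad j=1,2,\dots
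\end{equation}
These numbers always exist and depend only on the first and second derivatives of the constraints at $x^*$ (Lemma \ref{lem:sv}). Under the rank assumption of the Conjecture, $\kappa_2=0$.

Let $L$ be the Lagrangian and $\Lambda(x^*)$ the set of Lagrange multipliers. In its simplest form, our result says that at every local minimizer satisfying MFCQ there is $y\in\Lambda(x^*)$ with
\begin{equation}
\label{simple}
d^\T\nabla^2_{xx}L(x^*,y)d\ \geq\ -\diam(\Lambda(x^*))\,\kappa_2\,\|d\|^2\qquad\forall d\in S(x^*).
\end{equation}
The statement becomes false if the right-hand side is multiplied by any constant smaller than one.

The complete result, Theorem \ref{main}, goes further. It gives the optimal constant, in terms of the radius of the multiplier set, for all dimensions of $S(x^*)$ and $\Lambda(x^*)$. It bounds the $k$-th eigenvalue of the Hessian in terms of $\kappa_{k+1}$, for every $k$. It assumes only a local error bound, which is implied by the constraint qualifications of \cite{ahrs,bhrv,masc}. Finally, it takes quadratic growth into account, and so it yields WSOC itself for problems in which the rank jumps by an arbitrary amount. To our knowledge, no estimate of this kind was available. The proofs use neither the Conjecture nor Yuan's lemma.

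Section \ref{sec:soc} fixes the notation and recalls the related results. Section \ref{sec:main} contains the estimates, their sharpness and a version for the strong second-order condition. Section \ref{sec:final} lists some remaining questions.

\section{Second-order optimality conditions}
\label{sec:soc}

Vectors carry the Euclidean norm. Symmetric matrices carry the inner product $\langle X,Y\rangle=\tr(XY)$ and the associated norm $\|\cdot\|_F$, and we write $u\odot v:=(uv^\T+vu^\T)/2$. The eigenvalues of a symmetric matrix $H$ are $\nu_1(H)\leq\nu_2(H)\leq\cdots$. If $E$ is a subspace, $H|_E$ is the matrix of the form $d\mapsto d^\T Hd$ in an orthonormal basis of $E$. We recall that $\sigma_j(G)\geq b$ whenever $\|Gv\|\geq b\|v\|$ on a subspace of dimension $j$.

For a non-empty compact convex set $M$, $\dim M$ is the dimension of its affine hull and $\rad(M)$ is the radius of the smallest ball containing it. The center of this ball lies in $M$, since projecting a point onto $M$ does not increase its distance to any point of $M$. Jung's theorem gives $\sqrt2\rad(M)\leq\diam(M)$. Following \cite{bt}, a {\it first-order cone} is a set $K=V+\R_+d_0$, where $V$ is a subspace and $d_0$ is a vector, possibly zero. In this case $K\cup-K$ is a subspace.

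For $y=(\lambda,\mu)\in\R^m\times\R^p_+$, let $L(x,y):=f(x)+y^\T c(x)$. The set of Lagrange multipliers and the critical cone are
\begin{align*}
\Lambda(x^*)&:=\{y\in\R^m\times\R^p_+:\ \nabla_xL(x^*,y)=0\},\\
C(x^*)&:=\{d:\ \nabla f(x^*)^\T d=0,\ \nabla h_i(x^*)^\T d=0\ \forall i,\ \nabla g_j(x^*)^\T d\leq0\ \forall j\}.
\end{align*}
If a multiplier exists, then the critical subspace $S(x^*)$ is contained in $C(x^*)$.

\begin{definition}
WSOC holds at $x^*$ if some $y\in\Lambda(x^*)$ satisfies $d^\T\nabla^2_{xx}L(x^*,y)d\geq0$ for all $d\in S(x^*)$. The {\it strong} condition (SSOC) holds if some $y\in\Lambda(x^*)$ satisfies this inequality for all $d\in C(x^*)$.
\end{definition}

\begin{definition}
The {\it local error bound} holds at $x^*$ with constant $\tau>0$ if
$$\dist(x,\Omega)\leq\tau\,\|(h(x),\max\{g(x),0\})\|\quad\mbox{for all $x$ near $x^*$}.$$
A number $\gamma\geq0$ is a {\it growth constant} at $x^*$ if
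$$f(x)\geq f(x^*)+\tfrac{\gamma}{2}\|x-x^*\|^2\quad\mbox{for all $x\in\Omega$ near $x^*$}.$$
\end{definition}

Thus $\gamma=0$ is a growth constant at every local minimizer. MFCQ implies the local error bound \cite{robinson} and the compactness of $\Lambda(x^*)$ \cite{gauvin}. The local error bound also follows from the constrained constant rank of the subspace component condition (C-CRSC), a constraint qualification weaker than MFCQ \cite{ars}.

The next theorem gathers the known results that our estimate unifies.

\begin{theorem}
\label{known}
A local minimizer $x^*$ of \eqref{problem} satisfies WSOC in each of the following cases:
\begin{enumerate}
\item MFCQ holds and $\Lambda(x^*)$ is a line segment \cite{bt};
\item MFCQ holds and $s=1$ \cite[Theorem 3.1]{bhrv};
\item $\rank J(x)\leq r+1$ near $x^*$, and MFCQ \cite{masc} or C-CRSC \cite{ahrs} holds.
\end{enumerate}
\end{theorem}

See also \cite{hr} for a characterization of the weakest constraint qualifications that ensure second-order conditions with one multiplier.

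The proofs in \cite{bt,bhrv,haeser} have two steps, and we follow the same plan. The first step is a second-order condition in which the multiplier depends on the direction. It is classical under MFCQ \cite{bs} and known under the local error bound, see for instance \cite{mms}. We include a proof of the form we need.

\begin{lemma}
\label{lem:basic}
Let $x^*$ be a local minimizer with growth constant $\gamma\geq0$, at which the local error bound holds with constant $\tau$. Then
$$\Lambda_\tau(x^*):=\{y\in\Lambda(x^*):\ \|y\|\leq\tau\|\nabla f(x^*)\|\}$$
is non-empty, and
$$\max_{y\in\Lambda_\tau(x^*)}d^\T\nabla^2_{xx}L(x^*,y)d\geq\gamma\|d\|^2\qquad\forall d\in C(x^*).$$
\end{lemma}

\begin{proof}
Subtracting $\frac\gamma2\|x-x^*\|^2$ from $f$, we may assume that $\gamma=0$. Fix $\rho>\tau\|\nabla f(x^*)\|$, so that $f$ is Lipschitz near $x^*$ with constant $\rho/\tau$. Let $x$ be close to $x^*$ and let $\bar x$ be a point of $\Omega$ nearest to $x$. Then $\|\bar x-x^*\|\leq2\|x-x^*\|$, and hence
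\begin{equation}
\label{penalty}
f(x^*)\leq f(\bar x)\leq f(x)+\rho\,\|(h(x),\max\{g(x),0\})\|.
\end{equation}
Fix $d\in C(x^*)$ and consider the compact convex set
$$Y:=\{y=(\lambda,\mu)\in\R^m\times\R^p_+:\ \|y\|\leq\rho,\ \ \mu_j\nabla g_j(x^*)^\T d=0\ \ \forall j\}.$$
Given $w\in\R^n$, let $x(t):=x^*+td+t^2w/2$. For small $t>0$, we have $g_j(x(t))<0$ whenever $\nabla g_j(x^*)^\T d<0$. So the right-hand side of \eqref{penalty} at $x(t)$ equals $\max_{y\in Y}L(x(t),y)$. Every $y\in Y$ satisfies $L(x^*,y)=f(x^*)$ and $\nabla_xL(x^*,y)^\T d=0$. A Taylor expansion, uniform in $y\in Y$, now gives
$$\max_{y\in Y}\ \{\nabla_xL(x^*,y)^\T w+d^\T\nabla^2_{xx}L(x^*,y)d\}\geq0\qquad\forall w\in\R^n.$$
For each integer $i\geq1$, the minimax theorem on $Y\times\{w:\|w\|\leq i\}$ provides $y^i\in Y$ with
$$d^\T\nabla^2_{xx}L(x^*,y^i)d\geq i\,\|\nabla_xL(x^*,y^i)\|.$$
The left-hand side is bounded. Therefore any limit point $y$ of $\{y^i\}$ is a Lagrange multiplier with $\|y\|\leq\rho$ and $d^\T\nabla^2_{xx}L(x^*,y)d\geq0$. We conclude by letting $\rho\downarrow\tau\|\nabla f(x^*)\|$ and taking a limit point again. The choice $d=0$ shows that $\Lambda_\tau(x^*)\neq\emptyset$.
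\end{proof}

The second step passes from many multipliers to one. The usual tool is the following.

\begin{lemma}[Yuan \cite{yuan}]
If two symmetric matrices $H_1,H_2$ satisfy $\max\{d^\T H_1d,d^\T H_2d\}\geq0$ for all $d$, then some convex combination of them is positive semidefinite.
\end{lemma}

Haeser \cite{haeser} extended this to families of matrices that span a space of dimension two. Song and Xia \cite{sx} treated families generated by three matrices, of order at least three, that have a positive definite linear combination. For three arbitrary matrices, Chen and Yuan \cite{cy} found a convex combination with at most one negative eigenvalue. Multipliers with a bounded number of negative eigenvalues are also central in the work of Arutyunov \cite{aru}. We need a different kind of extension, one that applies to any family and bounds the size of the negative eigenvalues.

\section{The conjecture without the rank assumption}
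\label{sec:main}

From now on we assume that $s\geq1$, except in Theorem \ref{ssoc}. We first show that the numbers $\kappa_j$ measure how the Hessian of the Lagrangian depends on the multiplier. Let $\Pi$ be the orthogonal projection of $\R^{m+p}$ onto $\Ker J(x^*)^\T$, and define the symmetric bilinear map
\begin{equation}
\label{defB}
B(d,v):=\Pi\,\big(d^\T\nabla^2c_i(x^*)v\big)_{i=1}^{m+p},\qquad d,v\in S(x^*).
\end{equation}
The following is a standard fact about small singular values, cf.\ \cite{stewart}. It needs no regularity of the singular vectors.

\begin{lemma}
\label{lem:sv}
For all $d\in S(x^*)$ and $j\geq1$,
$$\lim_{t\downarrow0}\frac{\sigma_{r+j}(J(x^*+td))}{t}=\sigma_j(B(d,\cdot)),$$
where $B(d,\cdot)$ is viewed as a linear map on $S(x^*)$.
\end{lemma}

\begin{proof}
Take orthonormal bases adapted to $\R^n=S(x^*)^\perp\oplus S(x^*)$ and $\R^{m+p}=\operatorname{Im}J(x^*)\oplus\Ker J(x^*)^\T$. In these bases,
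$$J(x^*+td)=\begin{pmatrix}D+O(t)&O(t)\\O(t)&tB(d,\cdot)+o(t)\end{pmatrix},$$
where $D$ is invertible of order $r$. We eliminate the off-diagonal blocks by multiplying on both sides by matrices of the form $I+O(t)$. This multiplies each singular value by $1+O(t)$ and changes the lower right block by $O(t^2)$. For small $t$, the $r$ largest singular values of the resulting block diagonal matrix come from its first block. The others are those of $tB(d,\cdot)+o(t)$.
\end{proof}

The next three lemmas concern only quadratic forms. In them, $A,B_1,\dots,B_q$ are arbitrary symmetric matrices of order $s$, and we write
$$H(y):=A+\sum_{i=1}^qy_iB_i,\qquad B(u,v):=(u^\T B_iv)_{i=1}^q,\qquad \cB(X):=(\langle B_i,X\rangle)_{i=1}^q.$$
Note that $\cB(u\odot v)=B(u,v)$. We also put
$$\beta_j:=\max_{\|d\|=1}\sigma_j(B(d,\cdot)).$$
Every plane contains, for each of its unit vectors $u$, a unit vector $v$ with $\|B(u,v)\|\leq\beta_2$. The first lemma shows that some such pair is orthogonal.

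\begin{lemma}
\label{lem:plane}
Every two-dimensional subspace $V\subset\R^s$ has an orthonormal basis $\{u,v\}$ with $\|B(u,v)\|\leq\beta_2$.
\end{lemma}

\begin{proof}
Let $\omega$ be the minimum of $\|B(u,v)\|$ over the orthonormal bases of $V$. Let $\mathcal S$ be the space of symmetric matrices with range contained in $V$. A matrix $Z\in\mathcal S$ with $\tr Z=0$ and $\|Z\|_F^2=1/2$ can be written as $\frac12(w_1w_1^\T-w_2w_2^\T)$, with $w_1,w_2\in V$ orthonormal. So $Z=u\odot v$ for the orthonormal pair $u,v=(w_1\pm w_2)/\sqrt2$. By homogeneity,
\begin{equation}
\label{traceless}
\|\cB(Z)\|^2\geq2\omega^2\|Z\|_F^2\qquad\mbox{for all $Z\in\mathcal S$ with $\tr Z=0$}.
\end{equation}

Choose $Z_0\in\mathcal S$ of trace one such that $\cB(Z_0)$ is the point of least norm in the affine space $\{\cB(Z):Z\in\mathcal S,\ \tr Z=1\}$. Then $\cB(Z_0)$ is orthogonal to $\cB(Z)$ for every traceless $Z\in\mathcal S$. Diagonalize
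$$Z_0=(1-\alpha)dd^\T+\alpha ee^\T,$$
where $\{d,e\}$ is an orthonormal basis of $V$ and $\alpha\geq1/2$. For any $v=\xi d+\zeta e\in V$, the matrix
$$Z:=d\odot v-\xi Z_0=\alpha\xi\,(dd^\T-ee^\T)+\zeta\,d\odot e$$
is traceless, and $\|Z\|_F^2=2\alpha^2\xi^2+\zeta^2/2\geq\|v\|^2/2$. Orthogonality and \eqref{traceless} give
$$\|B(d,v)\|^2=\xi^2\|\cB(Z_0)\|^2+\|\cB(Z)\|^2\geq\omega^2\|v\|^2\qquad\forall v\in V.$$
Hence $\omega\leq\sigma_2(B(d,\cdot))\leq\beta_2$.
\end{proof}

For integers $s\geq1$ and $N\geq0$, define
\begin{equation}
\label{theta}
\ell(s,N):=\max\Big\{j\in\{1,\dots,s\}:\frac{j(j+1)}2\leq N+1\Big\},\qquad
\theta(s,N):=\sqrt{2-\frac{2}{\ell(s,N)}}.
\end{equation}
The number $\theta(s,N)$ is non-decreasing in both arguments and is smaller than $\sqrt2$. It vanishes if $s=1$ or $N\leq1$. In particular, the next lemma reduces to Yuan's lemma when $M$ is a segment.

\begin{lemma}
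\label{lem:first}
Let $M\subset\R^q$ be a non-empty compact convex set such that
\begin{equation}
\label{maxcond}
\max_{y\in M}d^\T H(y)d\geq0\qquad\forall d\in\R^s.
\end{equation}
Then there is $y\in M$ with $\nu_1(H(y))\geq-\theta(s,\dim M)\rad(M)\,\beta_2$.
\end{lemma}

\begin{proof}
Write $R:=\rad(M)$, $N:=\dim M$ and $\ell:=\ell(s,N)$. A translation of $M$ can be absorbed in $A$, so we assume that $0\in M$ and $\|y\|\leq R$ on $M$. Let $\Delta$ be the set of positive semidefinite matrices of order $s$ and trace one. By the minimax theorem,
\begin{equation}
\label{minimax}
\nu^*:=\max_{y\in M}\nu_1(H(y))=\min_{X\in\Delta}\ \max_{y\in M}\ \{\langle A,X\rangle+y^\T\cB(X)\}.
\end{equation}

We first choose a minimizer of low rank, by the argument of Barvinok \cite{barvinok} and Pataki \cite{pataki}. Let $X_0$ be any minimizer in \eqref{minimax} and let
$$F:=\{X\in\Delta:\ y^\T\cB(X-X_0)=0\ \ \forall y\in M\}.$$
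Take an extreme point $X$ of $F$ that minimizes $\langle A,\cdot\rangle$ over $F$. It is also a minimizer in \eqref{minimax}. The set $F$ is cut from the positive semidefinite cone by $N+1$ linear equations. If $X$ has rank $j$, the symmetric matrices with range contained in that of $X$ form a space of dimension $j(j+1)/2$. Were this larger than $N+1$, some non-zero $Z$ in this space would satisfy $X\pm Z\in F$, contradicting extremality. Hence $\rank X\leq\ell$. Since $\tr X=1$, we get
\begin{equation}
\label{purity}
\|X\|_F^2\geq1/\ell.
\end{equation}

Next, we replace $X$ by a matrix of rank one. Fix $b>\beta_2$ and $t>0$, and let $\bar Y$ minimize over $\Delta$ the function
$$\Theta(Y):=\langle A,Y\rangle+\frac t2\|\cB(Y-X)\|^2-tb^2\|Y\|_F^2.$$
Suppose that $\rank\bar Y\geq2$. By Lemma \ref{lem:plane}, the range of $\bar Y$ contains orthonormal vectors $u,v$ with $\|B(u,v)\|<b$. The matrix $u\odot v$ is traceless, so $\bar Y+\varepsilon\,u\odot v\in\Delta$ for all small $|\varepsilon|$. The second derivative of $\Theta$ along this line is $t(\|B(u,v)\|^2-b^2)<0$, which is impossible at a minimizer. Therefore $\bar Y=dd^\T$ for a unit vector $d$.

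Put $e:=B(d,d)-\cB(X)$. From $\Theta(\bar Y)\leq\Theta(X)$ and \eqref{purity},
$$d^\T Ad+\frac t2\|e\|^2\leq\langle A,X\rangle+tb^2\Big(1-\frac1\ell\Big).$$
By \eqref{maxcond}, there is $y\in M$ with $d^\T H(y)d\geq0$. Using $y^\T e\leq R^2/(2t)+t\|e\|^2/2$, we obtain
\begin{align*}
0&\leq d^\T Ad+y^\T\cB(X)+y^\T e\\
&\leq\langle A,X\rangle+y^\T\cB(X)+\frac{R^2}{2t}+tb^2\Big(1-\frac1\ell\Big)
\ \leq\ \nu^*+\frac{R^2}{2t}+tb^2\Big(1-\frac1\ell\Big).
\end{align*}
Taking the infimum over $t>0$ gives $\nu^*\geq-Rb\sqrt{2-2/\ell}$. Now let $b\downarrow\beta_2$.
\end{proof}

For $k\geq2$ the function $\nu_k$ is not concave, and the duality \eqref{minimax} is not available. We argue instead at a minimizer of a smoothed version of the maximum in \eqref{maxcond}, with the standard quadratic smoothing \cite{nesterov}. At such a point $u$, the existence of $k$ directions of sufficiently negative curvature forces $k$ singular values of $B(u,\cdot)$ to be large. (A comparable use of second-order optimality appears, in another context, in \cite{friedland}.) We need one more singular value, and we gain it from a concave term in the radial direction.

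\begin{lemma}
\label{lem:kth}
Let $M\subset\R^q$ be a non-empty compact convex set satisfying \eqref{maxcond}, and let $1\leq k\leq s$. Then there is $y\in M$ with $\nu_k(H(y))\geq-\sqrt2\rad(M)\,\beta_{k+1}$.
\end{lemma}

\begin{proof}
As before, assume that $0\in M$ and $\|y\|\leq R:=\rad(M)$ on $M$. Fix $b>\beta_{k+1}$ and $\delta>\sqrt2Rb$. Since $M$ is compact, it is enough to find $y\in M$ with $\nu_k(H(y))\geq-\delta$.

For $z\in\R^q$, define
$$\psi(z):=\max_{y\in M}\ \{y^\T z-\tfrac12\|y\|^2\}.$$
If $y$ attains this maximum, then
\begin{equation}
\label{descent}
\psi(z+w)\leq\psi(z)+y^\T w+\tfrac12\|w\|^2\qquad\forall w\in\R^q.
\end{equation}
Indeed, for $\tilde y\in M$, strong concavity gives $\tilde y^\T z-\frac12\|\tilde y\|^2\leq\psi(z)-\frac12\|\tilde y-y\|^2$. We also have $\tilde y^\T w\leq y^\T w+\frac12\|\tilde y-y\|^2+\frac12\|w\|^2$. Adding these inequalities proves \eqref{descent}.

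Consider the continuous function
$$\Phi(u):=u^\T Au+\psi(B(u,u))+\delta\|u\|^2-b^2\|u\|^4$$
on the ball $\|u\|^2\leq\delta/(2b^2)$. We have $\Phi(0)=0$. By \eqref{maxcond}, $u^\T Au+\psi(B(u,u))\geq-R^2/2$ for every $u$. On the boundary of the ball, it follows that
$$\Phi(u)\geq\frac{\delta^2}{4b^2}-\frac{R^2}2>0.$$
So $\Phi$ attains its minimum at an interior point $u$. Let $y\in M$ attain the maximum that defines $\psi(B(u,u))$, and put $G:=H(y)+\delta I$. We claim that $\nu_k(G)\geq0$.

For $v\in\R^s$ and small $|t|$, apply \eqref{descent} with $z=B(u,u)$ and $w=2tB(u,v)+t^2B(v,v)$. This gives
\begin{align*}
0\leq\Phi(u+tv)-\Phi(u)\leq{}&2t\,v^\T\big(Gu-2b^2\|u\|^2u\big)\\
&+t^2\big(v^\T Gv+2\|B(u,v)\|^2-2b^2\|u\|^2\|v\|^2-4b^2(u^\T v)^2\big)+O(|t|^3).
\end{align*}
The coefficient of $t$ must vanish and that of $t^2$ must be non-negative. That is,
\begin{gather}
Gu=2b^2\|u\|^2u,\label{order1}\\
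v^\T Gv+2\|B(u,v)\|^2\geq2b^2\|u\|^2\|v\|^2+4b^2(u^\T v)^2\qquad\forall v\in\R^s.\label{order2}
\end{gather}
If $u=0$, then \eqref{order2} says that $G$ is positive semidefinite, and the claim holds.

Let $u\neq0$ and suppose that $\nu_k(G)<0$. Let $V$ be spanned by $k$ orthonormal eigenvectors of $G$ with negative eigenvalues. By \eqref{order1}, $u$ is an eigenvector with a positive eigenvalue. So $u$ is orthogonal to $V$, and $V\oplus\R u$ has dimension $k+1$. On this subspace $v^\T Gv\leq2b^2(u^\T v)^2$, and \eqref{order2} yields
$$\|B(u,v)\|^2\geq b^2\|u\|^2\|v\|^2\qquad\forall v\in V\oplus\R u.$$
Thus $\sigma_{k+1}(B(u/\|u\|,\cdot))\geq b>\beta_{k+1}$, a contradiction.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{main}
Let $x^*$ be a local minimizer of \eqref{problem} with growth constant $\gamma\geq0$, at which the local error bound holds with constant $\tau$. Let $M$ be a compact convex set with $\Lambda_\tau(x^*)\subset M\subset\Lambda(x^*)$, and put $R:=\rad(M)$ and $N:=\dim M$. Let $\kappa_j$ and $\theta$ be given by \eqref{kappa} and \eqref{theta}.
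\begin{enumerate}
\item[(a)] There is a Lagrange multiplier $y\in M$ such that
$$d^\T\nabla^2_{xx}L(x^*,y)d\ \geq\ \big(\gamma-\theta(s,N)\,R\,\kappa_2\big)\|d\|^2\qquad\forall d\in S(x^*).$$
\item[(b)] For each $k=1,\dots,s$, there is a Lagrange multiplier $y\in M$ such that
$$\nu_k\big(\nabla^2_{xx}L(x^*,y)|_{S(x^*)}\big)\ \geq\ \gamma-\sqrt2\,R\,\kappa_{k+1}.$$
\end{enumerate}
One may always take $M=\Lambda_\tau(x^*)$, for which $R\leq\tau\|\nabla f(x^*)\|$. Under MFCQ one may take $M=\Lambda(x^*)$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:basic}, $M$ is non-empty. Fix $\bar y\in M$ and identify $S(x^*)$ with $\R^s$ through an orthonormal basis. Let $A:=\nabla^2_{xx}L(x^*,\bar y)|_{S(x^*)}-\gamma I$, and let $B$ be given by \eqref{defB}. For $y\in M$ we have $y-\bar y\in\Ker J(x^*)^\T$. Hence, for $d\in S(x^*)$,
$$d^\T\nabla^2_{xx}L(x^*,y)d-\gamma\|d\|^2=d^\T Ad+(y-\bar y)^\T B(d,d)=d^\T H(y-\bar y)d.$$
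By Lemma \ref{lem:basic}, the set $M-\bar y$ satisfies \eqref{maxcond}. By Lemma \ref{lem:sv}, $\beta_j=\kappa_j$ for all $j$. Statements (a) and (b) now follow from Lemmas \ref{lem:first} and \ref{lem:kth}.
\end{proof}

Inequality \eqref{simple} follows from (a) and Jung's theorem. Part (a) also gives a sufficient condition for WSOC itself.

\begin{corollary}
\label{cor}
In the setting of Theorem \ref{main}, WSOC holds whenever
\begin{equation}
\label{threshold}
\gamma\geq\theta(s,N)\,R\,\kappa_2.
\end{equation}
In particular, WSOC holds at every local minimizer that satisfies the local error bound and
$$\sigma_{r+2}(J(x^*+td))=o(t)\quad\mbox{as $t\downarrow0$, for each $d\in S(x^*)$}.$$
If \eqref{threshold} is strict, some multiplier makes the Hessian of the Lagrangian positive definite on $S(x^*)$.
\end{corollary}

In each case of Theorem \ref{known}, the right-hand side of \eqref{threshold} is zero: $\theta=0$ in the first two cases and $\kappa_2=0$ in the third. When $C(x^*)=S(x^*)$, the last assertion of the corollary is the classical second-order sufficient condition with one multiplier, which quadratic growth and MFCQ alone do not imply \cite{ani}. The next example shows that \eqref{threshold} is compatible with any increase of the rank.

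\begin{example}
Let $x=(u,z)\in\R^s\times\R$ and consider
$$\begin{array}{ll}
\mbox{Minimize}&z+\varphi(u),\\
\mbox{subject to}&\frac12u^\T(a_jQ+G_j)u-z\leq0,\quad j=1,\dots,p,
\end{array}$$
where $\nabla\varphi(0)=0$, $a_j\in\R$, and $Q,G_j$ are symmetric. At $x^*=0$, MFCQ holds, $r=1$, and $\Lambda(x^*)$ is the unit simplex, so $R<1$. Let $\varepsilon$ be the maximum of $\|(d^\T G_jv)_{j=1}^p\|$ over unit vectors $d,v$. For a unit vector $d$, the map $B(d,\cdot)$ is within $\varepsilon$ of a map of rank at most one. Hence $\kappa_2\leq\varepsilon$.

Consequently, WSOC holds whenever $x^*$ has a growth constant $\gamma\geq\sqrt2\,\varepsilon$. This threshold does not depend on $Q$, on the numbers $a_j$ or on the dimensions. For generic $G_j$, however small, the rank of $J(x)$ jumps from $1$ to $\min\{p,s+1\}$.
\end{example}

We turn to the sharpness of Theorem \ref{main}.

\begin{theorem}
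\label{sharp}
Let $s\geq2$, $\gamma\geq0$ and $0<\eta\leq1$. There is a problem \eqref{problem} with quadratic data and a global minimizer $x^*$, satisfying MFCQ and having growth constant $\gamma$, such that
\begin{gather*}
\dim S(x^*)=s,\qquad \dim\Lambda(x^*)=\tfrac{s(s+1)}2-1,\qquad \kappa_2=\dots=\kappa_s=\tfrac1{\sqrt2},\qquad\kappa_{s+1}=0,\\
\rad(\Lambda(x^*))\leq(1+\eta)\sqrt{1-1/s},\qquad\diam(\Lambda(x^*))\leq(1+\eta)\sqrt2,
\end{gather*}
and, for every $y\in\Lambda(x^*)$ and $k=1,\dots,s$,
\begin{equation}
\label{upper}
\nu_k\big(\nabla^2_{xx}L(x^*,y)|_{S(x^*)}\big)\leq\gamma-\Big(1-\frac1s\Big)+(1+\eta)\Big(\frac1{s-k+1}-\frac1s\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $N:=s(s+1)/2-1$ and identify the traceless symmetric matrices of order $s$ isometrically with $\R^N$. With $\Delta$ as in the proof of Lemma \ref{lem:first}, the set $M_0:=\Delta-I/s$ is the convex hull of the matrices $dd^\T-I/s$ with $\|d\|=1$. Its radius is at most $\sqrt{1-1/s}$, its diameter is at most $\sqrt2$, and the origin is an interior point. So we can choose a polytope $P$ with
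$$M_0\subset P\subset(1+\eta)M_0.$$

We write $P=\{Y\in\R^N:WY\leq a\}$, where $W\in\R^{p\times N}$ satisfies $W^\T W=I$. To achieve this, start from any description $W_0Y\leq a_0$, scaled so that $I-W_0^\T W_0$ is positive semidefinite. Then append the rows of $(I-W_0^\T W_0)^{1/2}$, with right-hand sides so large that the new inequalities are redundant. Complete $W$ to an orthogonal matrix $[W\ \ U]$ of order $p$.

For $u,v\in\R^s$, put $B_0(u,v):=u\odot v-(u^\T v/s)I\in\R^N$. In the variable $x=(u,z)\in\R^s\times\R^{p-N}$, take $m=0$ and
$$g(x):=Uz-\tfrac12WB_0(u,u),\qquad f(x):=\tfrac\gamma2\|x\|^2-\tfrac12\big(1-\tfrac1s\big)\|u\|^2-a^\T g(x).$$
At $x^*=0$ we have $J(x^*)=[0\ \ U]$, so $S(x^*)=\R^s\times\{0\}$. A vector $\mu\geq0$ is a multiplier if and only if $U^\T(\mu-a)=0$. Therefore
$$\Lambda(x^*)=\{a-WY:\ Y\in P\}$$
is isometric to $P$. This proves the claims about its dimension, radius and diameter. Since $\Lambda(x^*)$ is non-empty and bounded, no non-zero $\mu\geq0$ satisfies $U^\T\mu=0$. By Gordan's theorem, MFCQ holds.

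For $Y\in P$ we compute
\begin{equation}
\label{lagr}
L(x,a-WY)=\tfrac\gamma2\|x\|^2+\tfrac12u^\T\big(Y-(1-\tfrac1s)I\big)u.
\end{equation}
Given a feasible $x=(u,z)$, write $u=\|u\|d$ with $\|d\|=1$ and take $Y=dd^\T-I/s\in P$. The last term of \eqref{lagr} vanishes, and so $f(x)\geq L(x,a-WY)=\frac\gamma2\|x\|^2$. Thus $x^*$ is a global minimizer with growth constant $\gamma$.

Every $Y\in P$ equals $(1+\eta)(X-I/s)$ for some $X\in\Delta$, and $\nu_k(X)\leq1/(s-k+1)$. Together with \eqref{lagr}, this proves \eqref{upper}.

Finally, the map \eqref{defB} is $B=-WB_0$, so $B(d,\cdot)$ and $B_0(d,\cdot)$ have the same singular values. Let $\|d\|=1$. Then $\|B_0(d,d)\|_F^2=1-1/s\geq1/2$. For $v$ orthogonal to $d$, the matrix $B_0(d,v)=d\odot v$ has norm $\|v\|/\sqrt2$ and is orthogonal to $B_0(d,d)$. So the singular values of $B_0(d,\cdot)$ are $\sqrt{1-1/s}$, once, and $1/\sqrt2$, repeated $s-1$ times. Lemma \ref{lem:sv} gives the values of $\kappa_j$.
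\end{proof}

Taking $M=\Lambda(x^*)$ in these problems, we draw four conclusions.
\begin{enumerate}
\item {\it The constant in (a) is optimal in every dimension.} In Theorem \ref{sharp} we have $\theta(s,N)R\kappa_2\leq(1+\eta)(1-1/s)$, while \eqref{upper} gives $\nu_1\leq\gamma-(1-1/s)$ for all multipliers. Given $s_0,N_0\geq2$, choose $s=\ell(s_0,N_0)$ and let $\eta\downarrow0$. It follows that $\theta(s_0,N_0)$ is the least constant for which (a) holds in all problems satisfying MFCQ with $\dim S(x^*)\leq s_0$ and $\dim\Lambda(x^*)\leq N_0$.
\item {\it The threshold \eqref{threshold} is optimal} in the same sense, because WSOC fails in these problems for every $\gamma<1-1/s$.
\item {\it For each $k$, the constant $\sqrt2$ in (b) is the best one that is independent of the dimension.} To see this, fix $k$, let $s\to\infty$ and let $\eta\downarrow0$. The same limit shows that \eqref{simple} is sharp.
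\item {\it One cannot replace $\kappa_{k+1}$ by $\kappa_{k+2}$ in (b), with any constant.} For $s=k+1$ and $\gamma=0$, we have $\kappa_{k+2}=0$, and the right-hand side of \eqref{upper} is negative.
\end{enumerate}

The local error bound cannot be weakened to Abadie's constraint qualification, which asks that the tangent cone and the linearized cone coincide. See also \cite[Example 3.10]{ahrs}.

\begin{example}
$$\begin{array}{ll}
\mbox{Minimize}&x_2-x_1^2,\\
\mbox{subject to}&-x_2\leq0,\qquad (x_1^2-x_2)^3\leq0.
\end{array}$$
The feasible set is $\{x:x_2\geq x_1^2\}$ and $x^*=0$ is a global minimizer. Both cones equal $\{d:d_2\geq0\}$. Since $r=1$ and $n=2$, we have $\kappa_2=0$. However, $d=(1,0)\in S(x^*)$ gives $d^\T\nabla^2_{xx}L(x^*,y)d=-2$ for every multiplier $y$.
\end{example}

We end with a version for SSOC. Let $I_+$ be the set of indices $j$ such that $\mu_j>0$ for some $(\lambda,\mu)\in\Lambda(x^*)$. Let $J_+(x)$ be the Jacobian matrix of $h$ and of the functions $g_j$ with $j\in I_+$, and put $r_+:=\rank J_+(x^*)$. The generalized strict complementary slackness condition (GSCS) of \cite{bt} says that at most one active index lies outside $I_+$.

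\begin{theorem}
\label{ssoc}
Let $x^*,\gamma,M,R,N$ be as in Theorem \ref{main}. Let $K\neq\{0\}$ be a first-order cone contained in $C(x^*)$, put $E:=K\cup-K$, and define
$$\kappa_j^+:=\max_{d\in E,\ \|d\|=1}\ \lim_{t\downarrow0}\frac{\sigma_{r_++j}(J_+(x^*+td))}{t}.$$
Then (a) and (b) of Theorem \ref{main} hold with $E$, $\dim E$ and $\kappa_j^+$ in place of $S(x^*)$, $s$ and $\kappa_j$. Under GSCS, if $C(x^*)\neq\{0\}$, one may take $K=C(x^*)$, and then SSOC holds whenever $\gamma\geq\theta(\dim E,N)R\kappa_2^+$.
\end{theorem}

\begin{proof}
For $d\in C(x^*)$ and $y=(\lambda,\mu)\in\Lambda(x^*)$, we have $0=\nabla_xL(x^*,y)^\T d=\sum_j\mu_j\nabla g_j(x^*)^\T d$, and no term of the sum is positive. Hence $C(x^*)\subset\Ker J_+(x^*)$, and so $E\subset\Ker J_+(x^*)$.

Define $B_+$ on $\Ker J_+(x^*)$ as in \eqref{defB}, using only the constraints that appear in $J_+$. All multipliers vanish on the other constraints, so their differences can be viewed as elements of $\Ker J_+(x^*)^\T$. Restricting a linear map to a subspace does not increase its singular values. By Lemma \ref{lem:sv}, applied to these constraints, the restriction of $B_+$ to $E\times E$ therefore satisfies $\beta_j\leq\kappa_j^+$. The inequality of Lemma \ref{lem:basic} holds on $K$, and hence on $E$, because quadratic forms are even. The proof of Theorem \ref{main} now applies on $E$.

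Finally, $\nabla f(x^*)$ is orthogonal to $\Ker J_+(x^*)$. Under GSCS, $C(x^*)$ is thus cut from $\Ker J_+(x^*)$ by at most one homogeneous linear inequality, so it is a first-order cone.
\end{proof}

The matrix $J_+$ cannot be replaced by $J$ in this theorem. To see this, we add one constraint to an example of Baccari \cite{baccari}, reproduced in \cite[Example 3.1]{bhrv}.

\begin{example}
$$\begin{array}{ll}
\mbox{Minimize}&x_3,\\
\mbox{subject to}&\pm2\sqrt3x_1x_2-2x_2^2-x_3\leq0,\\
&x_2^2-3x_1^2-x_3\leq0,\\
&-x_1\leq0.
\end{array}$$
The first two constraints give $x_3\geq0$ if $|x_2|\leq\sqrt3|x_1|$, and the third does so otherwise. Hence $x^*=0$ is a global minimizer. MFCQ and GSCS hold, and $\rank J(x)\leq3=r+1$ everywhere. The critical cone is $\{d:d_1\geq0,\ d_3=0\}$. For every multiplier, the Hessian of the Lagrangian on the plane $d_3=0$ has trace $-4$. So SSOC fails.
\end{example}

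\section{Final remarks}
\label{sec:final}

Under a local error bound, the Conjecture is a particular case of an inequality valid at every local minimizer. Passing from direction-dependent multipliers to a single one costs at most $\theta(s,N)R\kappa_2$ in curvature, and this constant is optimal. The cost does not involve the Hessian of the objective or the leading rate $\kappa_1$, and the constant is less than $\sqrt2$ in all dimensions. The product $R\kappa_2$ does depend on the scaling of the constraints, so one may apply the estimate with the most favorable scaling.

We leave two questions open. In Theorem \ref{main}(b) the multiplier may depend on $k$, and we do not know whether one multiplier satisfies all these bounds at once, possibly with a larger absolute constant. Also, for $k\geq2$ we have shown that $\sqrt2$ is optimal only as the dimension grows. The best constant in a fixed dimension remains to be found.

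\end{document}
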